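# Compact Approximate Formulations of Mixed-Integer Dual Network Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $MIX^{2TU}=\{x\in\mathbb R^n: Ax\ge b;\ x_i \text{ integer},\ i\in I\}$ be nonempty, where $A$ is totally unimodular with at most two nonzeros per row and $b$ is rational. Conforti, Di Summa, Eisenbrand and Wolsey described its convex hull by an extended formulation built on a list of the fractional parts that occur at the vertices. This list can be exponentially long.

We show that no condition on the list is needed if one gives up an $\varepsilon$ fraction of the integrality gap. Every such set has a relaxation that closes at least $1-\varepsilon$ of the gap for all linear objectives simultaneously. The relaxation has a semidefinite extended formulation whose size is polynomial in $n$ and $1/\varepsilon$, whatever the vector $b$.

For fixed $\varepsilon$ we obtain the same guarantee from a linear formulation of polynomial size, provided that the ranges of the integer variables or the absolute values of the entries of $b$ are polynomially bounded. This covers all mixed 0-1 sets of the above type.

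## 1 Introduction

This paper is concerned with the sets

$$MIX^{2TU}=\{x\in\mathbb R^n: Ax\ge b;\ x_i \text{ integer},\ i\in I\},$$

in which $A$ is a totally unimodular matrix with no more than two nonzeros in any row and $b$ is rational. They include the mixing set, several lot-sizing relaxations and the mixed-integer vertex covers of a bipartite graph. Throughout, $X$ is a nonempty set of this type and $P=\{x:Ax\ge b\}$.

The main theorem of Conforti, Di Summa, Eisenbrand and Wolsey [5, Theorems 5 and 7] gives an extended formulation of $\mathrm{conv}(X)$. Its size is proportional to the length of a list containing all fractional parts that occur at the vertices. They prove that this list may be exponentially long, and they ask whether a *compact* (polynomial-size) formulation exists in that case too.

Further special cases were described by Conforti, Wolsey and Zambelli [6] and by Di Summa and Wolsey [8]. Zambelli [17] recently showed that one can optimize over $X$ in strongly polynomial time. His algorithm minimizes an L-convex function and does not provide a formulation. For general mixed-integer sets, Cevallos, Weltge and Zenklusen [4] construct approximate formulations. Their size is exponential in $|I|$, and their error is measured against the width of the hull.

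We answer an approximate version of the question in [5]. Call a convex set $Q$ an *$\varepsilon$-relaxation* of $X$ if

$$\mathrm{conv}(X)\ \subseteq\ Q\ \subseteq\ (1-\varepsilon)\,\mathrm{conv}(X)+\varepsilon P. \tag{1}$$

Then, for every linear objective bounded below on $P$, the infima over $P$, $Q$ and $X$ satisfy

$$z_Q-z_P\ \ge\ (1-\varepsilon)(z_X-z_P).$$

This holds however small the gap $z_X-z_P$ is. Rounding $b$ down to a grid and applying [5] does not give such a guarantee. For example, take $\{(s,y)\in\mathbb R_+\times\mathbb Z_+:s+y\ge b\}$ with $b>0$ smaller than the mesh. Rounding yields no cut at all, although for the objective $s+by$ we have $z_P=b^2$ and $z_X=b$.

We prove two results. First, every set $X$ has an $\varepsilon$-relaxation with a semidefinite extended formulation of size $(n/\varepsilon)^{O(1)}$ (Theorem 8). There is no assumption on $I$, on the constraint graph, or on the magnitudes and denominators of $b$.

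Second, for fixed $\varepsilon$ there is an $\varepsilon$-relaxation with a compact linear formulation whenever $\|b\|_\infty$ or the ranges of the integer variables are polynomially bounded (Theorem 10). Unlike the formulation in [5], neither of ours is claimed to be exact.

In the first construction we record hash values of the fractional parts, in place of the fractional parts themselves. From each feasible solution we then recover a short list adapted to that solution. This recovery follows the dyadic search used with the count-min sketch [7]. The difficulty is that a solution of the relaxation need not come from a probability distribution on $X$, so the error bound of the hash functions must follow from the constraints alone. We derive it in a moment relaxation of Lasserre type [15], by adapting the Schwartz–Zippel argument and the analysis of expander walks [1, 13]. We also use the descent through a circuit of Karchmer and Wigderson [14], which Bazzi et al. [3] applied to knapsack formulations.

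The paper is arranged as follows. Section 2 contains preliminaries. In Section 3 we show that the formulation of [5] tolerates small errors. Section 4 gives the semidefinite formulation and Section 5 the linear one. Examples and concluding remarks are in Sections 6 and 7.

## 2 Dual network systems and their gaps

By [5, Corollary 2], after changing the signs of some variables the system $Ax\ge b$ consists of bounds and difference constraints. Let $V=\{0,1,\dots,n\}$, $I_0=I\cup\{0\}$ and $x_0=0$. Keeping only the strongest inequality for each ordered pair, we write $P$ as

$$s_e(x):=x_i-x_j-l_e\ge0,\qquad e=(i,j)\in E,$$

where $m=|E|\le n(n+1)$. We write $f(\alpha)=\alpha-\lfloor\alpha\rfloor$, and we assume without loss of generality that $1/\varepsilon$ is an integer not less than 8.

A vector $\varphi\in\mathbb R^E_+$ is *tight* if some $z\in P$ has $s_e(z)=0$ for all $e$ with $\varphi_e>0$. Its *gap* is $\Gamma(\varphi)=\min\{\varphi^Ts(x):x\in X\}$.

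**Lemma 1** *If $\varphi^Ts(\bar x)\ge(1-\varepsilon)\Gamma(\varphi)$ for every tight $\varphi$, then $\bar x\in(1-\varepsilon)\,\mathrm{conv}(X)+\varepsilon P$.*

*Proof:* The set in question is a polyhedron. Let $c^Tx$ be bounded below on it, and hence on $P$. By duality and complementary slackness, $c^Tx-z_P=\varphi^Ts(x)$ identically in $x$ for some tight $\varphi$. The minimum of $c^Tx$ over the polyhedron is therefore $z_P+(1-\varepsilon)\Gamma(\varphi)$, which is at most $c^T\bar x$. □

We will need the following results of Frank and Tardos [11, Section 3].

**Theorem 2** *Given a nonzero $g\in\mathbb Q^d$ and an integer $U\ge2$, one can compute in polynomial time:*

*(i) a decomposition $g=\sum_t\lambda_tv_t$ with at most $d$ terms, where $\lambda_t>0$, $v_t\in\mathbb Z^d\setminus\{0\}$, $\|v_t\|_\infty\le2^{O(d^2)}U^d$ and $\lambda_{t+1}\|v_{t+1}\|_\infty\le\lambda_t/U$;*

*(ii) an integer vector $\bar g$, with entries of $O(d^3+d^2\log U)$ bits, such that $c^T\bar g$ and $c^Tg$ have the same sign for all $c\in\mathbb Z^d$ with $\|c\|_1<U$.*

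## 3 Stability of the network formulation

Let $D$ be any positive integer such that all $l_e$ belong to $\Theta=\frac1D\mathbb Z$. For a function $w$ on $\Theta$ of period 1, let $\mathrm{avg}(w)$ be its mean over a period. Consider functions $\mu_i:\Theta\to\mathbb R$, and functions $w_e:\Theta\to\mathbb R_+$ of period 1, such that for all $\theta\in\Theta$

$$\mu_i(\theta+1)=\mu_i(\theta)-1,\quad \mu_i(\theta)\le\mu_i(\theta-1/D),\qquad i\in V \tag{2}$$

$$\mu_i(\theta)=\mu_i(\lceil\theta\rceil),\qquad i\in I_0 \tag{3}$$

$$-\tau\le\mu_i(\theta+l_e)-\mu_j(\theta)\le w_e(\theta)+\tau,\qquad e=(i,j)\in E. \tag{4}$$

Here $\mu_i(\theta)$ stands for $\lfloor x_i-\theta\rfloor$. For $\tau=0$ this is essentially the formulation of [5] with the list of all multiples of $1/D$. The effect of an error $\tau\ge0$ turns out not to depend on $D$.

**Lemma 3** *If (2)–(4) hold with $n(n+1)\tau\le\varepsilon$, then $\sum_e\varphi_e\,\mathrm{avg}(w_e)\ge(1-\varepsilon)\Gamma(\varphi)$ for every tight $\varphi$.*

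*Proof:* Let $\varphi$ be tight at $z$. Define a digraph on $V\times\Theta$ with four types of arcs:

1. $(i,\theta)\to(i,\theta-1/D)$ for $i\in V$;
2. $(i,\theta)\to(i,\lceil\theta\rceil)$ for $i\in I_0$ and $\theta\notin\mathbb Z$;
3. $(j,\theta)\to(i,\theta+l_e)$ for $e=(i,j)\in E$;
4. $(i,\theta+l_e)\to(j,\theta)$ for $e=(i,j)\in E$ with $\varphi_e>0$.

An arc of type 4 has length $w_e(\theta)$, and all others have length 0. Along an arc, $\mu$ decreases by at most the length, plus $\tau$ for types 3 and 4. The quantity $\theta-z_i$ attached to the node $(i,\theta)$ can increase only along arcs of type 2.

Reducing $\theta$ modulo 1 gives a finite digraph. A simple cycle in it lifts to a walk from some $(i,\theta)$ to $(i,\theta+k)$ with $k\in\mathbb Z$. We claim that the length of this walk is at least $(1-\varepsilon)k$.

We may assume $k\ge1$. The cycle then contains at least one and at most $n+1$ arcs of type 2. Start the walk at the head of one of them and cut it at these arcs. If a piece visits $(j,\theta')$ and later $(j,\theta'')$, then $\theta''\le\theta'$, so the portion in between can be replaced by arcs of type 1. This does not increase the length, and eventually each piece has at most $n$ arcs of types 3 and 4. Since $\mu$ decreases by $k$ along the walk, its length is at least $k-n(n+1)\tau\ge(1-\varepsilon)k$.

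Now weight each arc by its length divided by $1-\varepsilon$, minus its increment in $\theta$. By the claim, the finite digraph has no negative cycle. So there is a function $\pi(i,\theta)$, of period 1 in $\theta$, that decreases along each arc by at most its weight. Then $\mu'_i(\theta)=\pi(i,\theta)-\theta$ satisfies (2) and (3). Moreover $d_e(\theta):=\mu'_i(\theta+l_e)-\mu'_j(\theta)$ is nonnegative, and it is at most $w_e(\theta)/(1-\varepsilon)$ when $\varphi_e>0$.

For $\alpha\in[0,1)$ let $x_i^\alpha$ be the largest $\theta$ with $\mu'_i(\theta)+\alpha\ge0$. By (2),

$$\lfloor\mu_i'(\theta)+\alpha\rfloor=\lfloor x_i^\alpha-\theta\rfloor.$$

By (3), $x_i^\alpha$ is an integer for $i\in I_0$, and $d_e\ge0$ gives $s_e(x^\alpha)\ge0$. Subtracting $x_0^\alpha$ from all coordinates gives a point of $X$ with the same slacks, so $\varphi^Ts(x^\alpha)\ge\Gamma(\varphi)$. Averaging the displayed identity over $\theta$ and $\alpha$ shows that $\int_0^1s_e(x^\alpha)\,d\alpha=\mathrm{avg}(d_e)$. The lemma follows. □

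## 4 The main result

### 4.1 Encoding the fractional parts

Let $g\in\mathbb Q^{m+1}$ have the entries $1$ and $f(l_e)$, $e\in E$. Let $X^*$ be the set of $x\in X$ for which every $f(x_i)$ equals $c^Tg$ for some integer vector $c$ with $\|c\|_1\le2n$.

For $x\in X^*$ and $e=(i,j)\in E$ there is a $\kappa_e\in\{0,1,2\}$ such that

$$f(s_e(x))=f(x_i)-f(x_j)-f(l_e)+\kappa_e,\qquad \lfloor s_e(x)\rfloor=\lfloor x_i\rfloor-\lfloor x_j\rfloor-\lfloor l_e\rfloor-\kappa_e. \tag{5}$$

In particular $f(s_e(x))=c^Tg$ for an integer vector with $\|c\|_1\le7n$.

**Lemma 4** *We have $\mathrm{conv}(X^*)=\mathrm{conv}(X)$. Moreover, in time polynomial in the input size and $1/\varepsilon$ one can compute:*

*(i) an integer $2\le L\le (2n)^{O(1)}$ and a rational affine function $\mathrm{val}:\{0,1\}^L\to[-42n,42n]$, strictly increasing in the lexicographic order, whose values include $f(x_i)$ for all $x\in X^*$ and $i\in V$;*

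*(ii) a set $\Sigma\subset\mathbb Q_+$ of size $O(L/\varepsilon)$ that meets $[f(s_e(x)),(1+\varepsilon)f(s_e(x))]$ for all $x\in X^*$ and $e\in E$.*

*Proof:* Each $x\in X$ lies in the polytope $\{y\in P:\lfloor x\rfloor\le y\le\lceil x\rceil\}$, which is contained in $X$. At a vertex of this polytope, every index is joined by a path of at most $n$ tight constraints to an index with integer value. So the vertices belong to $X^*$, and the convex hulls coincide.

Apply Theorem 2(i) to $g$ with $U=56n$. Since $\lambda_{t+1}\le\lambda_t/2$,

$$\sum_{t'>t}\lambda_{t'}\|v_{t'}\|_\infty\le\frac{\lambda_t}{28n}. \tag{6}$$

As $\|g\|_\infty=1$, this also gives $\sum_t\lambda_t\|v_t\|_\infty\le2$.

Choose integers $\beta_t$ with $14n\|v_t\|_\infty<2^{\beta_t}\le28n\|v_t\|_\infty$, and let $L=\sum_t\beta_t$. Read a string of length $L$ as the concatenated binary expansions of integers $d_t\in[0,2^{\beta_t})$, and set

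$$\mathrm{val}=\sum_t\lambda_t\,(d_t-7n\|v_t\|_\infty).$$

This has absolute value at most $42n$, and it is strictly increasing by (6). If $c$ is integral and $\|c\|_1\le7n$, then $c^Tg$ is the value obtained for $d_t=c^Tv_t+7n\|v_t\|_\infty$. This proves (i).

If in addition $c^Tg>0$ and $t$ is the first index with $c^Tv_t\ne0$, then (6) gives $\lambda_t/2\le c^Tg\le2^{\beta_t}\lambda_t$. So $\Sigma$ can consist of $0$ and the numbers $\frac12\lambda_t(1+\varepsilon)^k$ for integers $0\le k\le(\beta_t+1)/\varepsilon$. □

For $i\notin I_0$ we represent $f(x_i)$ by its *code* $a^i\in\{0,1\}^L$, defined by $\mathrm{val}(a^i)=f(x_i)$. A *cell* of $i$ is a binary string $B$ of length $|B|\le L$. We denote by $B^-$ and $B^+$ the least and the greatest value of a string that begins with $B$. For $i\in I_0$ the only cell is the empty string, and we put $B^-=B^+=0$.

A *partition* is a set of cells obtained from the empty string by repeatedly splitting a cell $B$ into $B0$ and $B1$. The intervals $[B^-,B^+]$ of a partition are pairwise disjoint.

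A *label* is a pair $\ell=(\kappa,\sigma)\in\{0,1,2\}\times\Sigma$. Given $e=(i,j)\in E$, a cell $B$ of $i$ and a cell $C$ of $j$, the triple $(B,C,\ell)$ is *compatible* if

$$B^+-C^--f(l_e)+\kappa\ge0,\qquad B^--C^+-f(l_e)+\kappa\le\sigma. \tag{7}$$

For fixed $e,\ell,|B|,|C|$, these are two linear inequalities in the bits of $B$ and $C$. By Theorem 2(ii), their coefficients can be replaced by integers of $O(L^3)$ bits. Carry-save addition and comparison (see [16]) then give a Boolean circuit of fan-in two and depth $O(\log L)$ that decides compatibility. We fix one such circuit for each $e,\ell,|B|,|C|$, and let $\Delta=O(\log L)$ bound their depths.

### 4.2 The formulation

The formulation depends on a parameter $\eta=(\varepsilon/n)^{O(1)}$, specified in (14). We first define the hash functions.

Let $d=\lceil\sqrt{\log_2L}\rceil+1$ and $t=\lceil\log_2L/\log_2d\rceil$. Let $\mathbb F$ be a field of characteristic two with $2dt\le|\mathbb F|<4dt$. Then $t\le d^2$, $|\mathbb F|\le d^5$ and $L\le d^t\le dL$. Hence

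$$|\mathbb F|^{t+1}\le(d^2L)^5=L^{O(1)},\qquad|\mathbb F|^d\le2^{5d^2}=L^{O(1)}. \tag{8}$$

Assign to the positions $u=1,\dots,L$ distinct monomials $Y_1^{u_1}\cdots Y_t^{u_t}$ with all exponents less than $d$. For $a\in\mathbb F_2^L$, let $p_a$ be the sum of the monomials with $a_u=1$. For a *seed* $y=(y_0,\dots,y_t)\in\mathbb F^{t+1}$ put

$$h_y(a)=\mathrm{Tr}\big(y_0\,p_a(y_1,\dots,y_t)\big)\in\mathbb F_2 ,$$

where Tr is the trace of $\mathbb F$ over $\mathbb F_2$. Shorter strings are padded on the right with zeros.

We also record the intermediate stages of this evaluation. Given $u$, $y$ and $0\le j\le t$, let $c_j(a)$ be the coefficient of $Y_{j+1}^{u_{j+1}}\cdots Y_t^{u_t}$ in $p_a(y_1,\dots,y_j,Y_{j+1},\dots,Y_t)$. Thus $c_0(a)=a_u$ and $c_t(a)=p_a(y_1,\dots,y_t)$. For $j\ge1$, $c_j(a)$ is the value at $y_j$ of a univariate polynomial $G_j(a)$ of degree less than $d$. This polynomial depends on $y$ only through $y_1,\dots,y_{j-1}$, and $c_{j-1}(a)$ is one of its coefficients.

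Let $\mathcal Y$ be the list of seeds, each taken twice if necessary so that $|\mathcal Y|$ is a square. The Margulis–Gabber–Galil graph on $\mathcal Y$ is 8-regular with second eigenvalue at most $5\sqrt2$ [13, Section 8]. Adding loops and taking a fixed power gives a regular multigraph of constant degree whose transition matrix $W$ satisfies $\|W-J\|\le1/16$. Here $J$ is the averaging matrix.

Let $T$ be the least integer with $(15/16)^T\le\eta$. For a walk $\omega=(y^1,\dots,y^k)$ with $1\le k\le T$, put $h_\omega=(h_{y^1},\dots,h_{y^k})$.

We call the following quantities *features*:

- for each $i\notin I_0$, the bits of $a^i$ and, for each prefix $a$ of $a^i$, all the polynomials $G_j(a)$ and all the vectors $h_\omega(a)$;
- for each $e\in E$, a label $\ell_e=(\kappa_e,\sigma_e)$;
- the gates of the circuits of Section 4.1, whose inputs are the leading bits of $a^i$ and $a^j$.

By (8) there are $(n/\varepsilon)^{O(1)}$ features, each with $(n/\varepsilon)^{O(1)}$ possible values. We now regard them as separate formal variables. An assignment of values to some of them is *admissible* if:

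- for each $i$, the assigned features of the first kind agree with a single string $a^i$;
- each assigned gate whose inputs are all assigned has the correct value;
- if $\ell_e$ is assigned the value $\ell$, no output gate of a circuit for $e$ and $\ell$ is assigned 0.

The first condition is a linear system over $\mathbb F_2$, so admissibility can be tested in polynomial time.

Introduce a variable $\delta_\alpha$ for every assignment $\alpha$ to at most six features, subject to

$$\delta_\emptyset=1,\qquad\delta_\alpha\ge0,\qquad\delta_\alpha=0\ \text{ if $\alpha$ is not admissible} \tag{9}$$

$$\textstyle\sum_v\delta_{\alpha\cup\{F=v\}}=\delta_\alpha,\qquad|\alpha|\le5,\ F\text{ a feature not assigned by }\alpha \tag{10}$$

$$(\delta_{\alpha\cup\alpha'})_{|\alpha|,|\alpha'|\le3}\succeq0. \tag{11}$$

In (11) an entry is 0 if $\alpha$ and $\alpha'$ conflict. By (9)–(10), any six features have a joint distribution supported on admissible assignments, and these distributions have consistent marginals. They define a linear functional $\mathbb E_\delta$ on sums of functions of at most six features. By (11), $\mathbb E_\delta[F^2]\ge0$ whenever $F$ is a sum of functions of at most three features.

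Finally we add real variables $q_i$, $i\in V$, and for each $e=(i,j)\in E$ the constraints

$$k_e:=q_i-q_j-\lfloor l_e\rfloor-\mathbb E_\delta[\kappa_e]\ge0,\qquad k_e+\mathbb E_\delta[\sigma_e]\le(1+\varepsilon)s_e(x). \tag{12}$$

Let $Q$ be the projection of (9)–(12) onto the $x$-space.

**Observation 1** *$\mathrm{conv}(X)\subseteq Q$.*

Indeed, for $x\in X^*$ take $q=\lfloor x\rfloor$, the true codes, $\kappa_e$ as in (5), and $\sigma_e$ as in Lemma 4(ii). All prefixes of the codes then satisfy (7). The corresponding 0-1 vector $\delta$ satisfies (9)–(11), and (12) follows from (5).

### 4.3 The error of the hash functions

From now on, fix a solution $(x,q,\delta)$ of (9)–(12). Let $\omega$ be a uniformly random walk with $T$ vertices. Consider an event that, for each $\omega$, involves at most six features. We write $\Pr$ for its probability under $\delta$, averaged over $\omega$.

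For a cell $B$ of $i$, let $[B]$ be the event $h_\omega(a)=h_\omega(B)$, where $a$ is the prefix of $a^i$ of length $|B|$. For the empty cell, $[B]$ is the sure event.

**Lemma 5** *For every cell $B$ of $i$ and every position $u\le|B|$, we have $\Pr([B],\,a^i_u\ne B_u)\le\eta$.*

*Proof:* Write $\bar a=a+B$ over $\mathbb F_2$. By linearity, $G_j(\bar a)$ and $h_\omega(\bar a)$ are features shifted by constants. Let $\chi$ be the indicator of $a^i_u\neq B_u$, and let $\pi_y$ be the indicator of $h_y(\bar a)=0$. We first show that every nonnegative function $F$ of at most two features satisfies

$$\mathrm{avg}_y\,\mathbb E_\delta[\chi F\pi_y]\le\tfrac34\,\mathbb E_\delta[\chi F]. \tag{13}$$

Let $\rho_j=\mathrm{avg}_y\,\mathbb E_\delta[\chi F\,\mathbf 1\{c_j(\bar a)=0\}]$. By admissibility, it makes no difference whether $c_j$ is read from $G_j$ or from $G_{j+1}$, and $\rho_0=0$.

Fix $y_1,\dots,y_{j-1}$ and the value of $G_j(\bar a)$. If the coefficient $c_{j-1}(\bar a)$ is nonzero, fewer than $d$ choices of $y_j$ give $c_j(\bar a)=0$. Therefore $\rho_j\le\rho_{j-1}+\frac d{|\mathbb F|}\mathbb E_\delta[\chi F]$, and so $\rho_t\le\frac12\mathbb E_\delta[\chi F]$. If $c_t(\bar a)\neq0$, exactly half of the choices of $y_0$ give $h_y(\bar a)=0$. This proves (13).

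By (11), the form $\mathbb E_\delta[\chi FF']$ is positive semidefinite on sums of functions of at most two features. For a vector $v=(v(y))_{y\in\mathcal Y}$ of such sums, define the seminorm

$$\|v\|^2=\mathrm{avg}_y\,\mathbb E_\delta[\chi\,v(y)^2].$$

Expanding in an eigenbasis of $W$ gives $\|Jv\|\le\|v\|$ and $\|(W-J)v\|\le\|v\|/16$.

Let $v_0=\mathbf 1$. For $k\ge1$, let $v_k(y)$ be the average of $\mathbf 1\{h_\omega(\bar a)=0\}$ over the walks with $k$ vertices that end at $y$. This is a nonnegative combination of indicators of single features.

Let $\Pi$ multiply the entry $y$ of a vector by $\pi_y$. We have $\|v_{k+1}\|=\|\Pi Wv_k\|$. To see this, expand both squares. Corresponding terms involve one bit, one seed, two walks and their two extensions, so they agree by admissibility.

For $v=(W-J)v_k$, the identity $\|v\|^2=\|\Pi v\|^2+\|v-\Pi v\|^2$ gives $\|\Pi v\|\le\|v_k\|/16$. The entries of $Jv_k$ are all equal, and their square is a nonnegative combination of indicators involving at most two features. So (13) gives $\|\Pi Jv_k\|^2\le\frac34\|v_k\|^2$. Hence

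$$\|v_{k+1}\|\le\Big(\frac{\sqrt3}2+\frac1{16}\Big)\|v_k\|\le\frac{15}{16}\|v_k\|.$$

Since $\|v_0\|\le1$, the Cauchy–Schwarz inequality shows that the probability in the statement is $\mathrm{avg}_y\,\mathbb E_\delta[\chi v_T(y)]\le\|v_T\|\le\eta$. □

**Lemma 6** *(i) Let $\mathcal B$ be a partition for $i$, and let $F$ be an event that involves at most two features for each $\omega$. Then*

$$\Pr(F)\le\sum_{B\in\mathcal B}\Pr(F,[B])\le\Pr(F)+2\eta|\mathcal B|.$$

*(ii) If $(B,C,\ell)$ is not compatible for $e$, then $\Pr([B],[C],\ell_e=\ell)\le2^\Delta\eta$.*

*Proof:* (i) Consider the splitting of a cell $B$, and let $u=|B|+1$. On admissible assignments with $a^i_u=c$, the events $[Bc]$ and $[B]$ coincide, by linearity. Therefore

$$\Pr(F,[B0])+\Pr(F,[B1])-\Pr(F,[B])=\sum_{c=0,1}\Pr(F,[Bc],a_u^i\ne c).$$

By Lemma 5 this lies in $[0,2\eta]$. Now add over the $|\mathcal B|-1$ splittings.

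(ii) In the circuit for $e,\ell,|B|,|C|$, call a gate *wrong* if its feature differs from the value that the gate takes on the input $(B,C)$. For an input bit, Lemma 5 gives $\Pr([B],[C],\text{wrong})\le\eta$. By admissibility, a gate can be wrong only if one of its inputs is. By induction, the bound for a gate of depth $k$ is $2^k\eta$. Finally, if $\ell_e=\ell$, the output gate has value 1 and is therefore wrong. □

### 4.4 Recovering a short list

We now fix the parameters. Let

$$K=84n+2,\qquad\xi=\frac{\varepsilon}{2Kn(n+1)},\qquad M=1+\frac{2L}{\xi},\qquad\zeta=\frac{\xi}{3|\Sigma|M^2},\qquad\eta=\frac{\zeta}{4M^2+2^\Delta}. \tag{14}$$

Since $L$, $\Sigma$ and $\Delta$ do not depend on $\eta$, this choice is not circular, and $1/\eta=(n/\varepsilon)^{O(1)}$.

**Lemma 7** *There are partitions $\mathcal B_i$ and probability distributions $p_i$ on $\mathcal B_i$, $i\in V$, such that:*

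*(i) $p_i(B)\le\xi$ whenever $B^-<B^+$;*

*(ii) for every $e=(i,j)\in E$ there is a random triple $(B,C,\ell)$ that is compatible with probability at least $1-\xi$, and whose marginals are $p_i$, $p_j$ and the distribution of $\ell_e$ under $\delta$.*

*Proof:* For $i\in I_0$ there is only one partition. For the other indices, start from the empty string. For $k=0,\dots,L-1$ in turn, split every current cell of length $k$ with $\Pr([B])>\xi$.

As long as there are at most $M$ cells, Lemma 6(i) gives $\sum_B\Pr([B])\le1+2M\eta\le2$. So each round splits at most $2/\xi$ cells, and by induction the final partition $\mathcal B_i$ has at most $M$ cells. Let $p_i(B)$ be proportional to $\Pr([B])$. The normalizing sum lies in $[1,1+2M\eta]$, so

$$\Pr([B])-2M\eta\le p_i(B)\le\Pr([B]).$$

Every cell of length less than $L$ that was not split has $\Pr([B])\le\xi$. This proves (i).

For (ii), give each triple with $B\in\mathcal B_i$ and $C\in\mathcal B_j$ the weight $\Pr([B],[C],\ell_e=\ell)$. By Lemma 6(i), the total weight is at least 1, and each entry of each of the three marginals exceeds its prescribed value by at most $4M^2\eta\le\zeta$.

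Subtract $\zeta$ from every weight, and replace negative results by 0. Now no marginal exceeds its prescribed value. Incompatible triples have weight 0, by Lemma 6(ii). There are at most $3|\Sigma|M^2$ triples, so the total weight is at least $1-\xi$. The three vectors of marginal deficits have the same sum. If this sum is positive, we add their product divided by the square of the sum, and obtain the required distribution. □

**Theorem 8** *Every nonempty set $X\subseteq\mathbb R^n$ of the type $MIX^{2TU}$ with rational $b$ has an $\varepsilon$-relaxation that admits a semidefinite extended formulation of size $(n/\varepsilon)^{O(1)}$. The formulation can be constructed in time polynomial in the input size and $1/\varepsilon$.*

*Proof:* The system (9)–(12) has the stated size and construction time. We show that $Q$ is a $2\varepsilon$-relaxation, which suffices after halving $\varepsilon$. By Observation 1, only the second inclusion in (1) remains to be proved.

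Let $D$ be a common denominator of the $l_e$ and of the values of val. Define

$$\mu_i(\theta)=q_i+\sum_{B\in\mathcal B_i}p_i(B)\lfloor B^--\theta\rfloor .$$

These functions satisfy (2) and (3).

Fix $e=(i,j)$. Let $\mathbb E$ denote expectation over the triple $(B,C,(\kappa,\sigma))$ of Lemma 7, and put

$$\Phi_\theta(u,v)=\lfloor u-f(l_e)+\kappa-\theta\rfloor-\lfloor v-\theta\rfloor .$$

Then $|\Phi_\theta(u,v)|\le K$ for $u,v\in[-42n,42n]$, and

$$\mu_i(\theta+l_e)-\mu_j(\theta)=k_e+\mathbb E\,\Phi_\theta(B^-,C^-). \tag{15}$$

For any $\theta'$, the difference $\lfloor B^+-\theta'\rfloor-\lfloor B^--\theta'\rfloor$ counts the points of $\theta'+\mathbb Z$ in $(B^-,B^+]$. At most $K$ such points lie in $[-42n,42n]$, and each belongs to at most one interval of the partition. By Lemma 7(i), replacing $B^-$ by $B^+$ therefore changes (15) by at most $K\xi$. The same holds for replacing $C^-$ by $C^+$.

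On compatible triples, $\Phi_\theta(B^+,C^-)\ge0$ by (7). Incompatible triples contribute at most $K\xi$ in absolute value. As $k_e\ge0$, expression (15) is at least $-2K\xi$. In the same way it is at most $w_e(\theta)+2K\xi$, where

$$w_e(\theta)=k_e+\mathbb E\big[\mathbf 1\{\text{compatible}\}\max\{0,\Phi_\theta(B^-,C^+)\}\big].$$

Thus (4) holds with $\tau=2K\xi=\varepsilon/(n(n+1))$.

The mean of $\max\{0,\Phi_\theta(B^-,C^+)\}$ over a period equals $\max\{0,B^--C^+-f(l_e)+\kappa\}$. On compatible triples this is at most $\sigma$. By (12),

$$\mathrm{avg}(w_e)\le k_e+\mathbb E_\delta[\sigma_e]\le(1+\varepsilon)s_e(x).$$

Lemma 3 now gives $\varphi^Ts(x)\ge\frac{1-\varepsilon}{1+\varepsilon}\Gamma(\varphi)\ge(1-2\varepsilon)\Gamma(\varphi)$ for every tight $\varphi$, and Lemma 1 completes the proof. □

## 5 A linear formulation for small ranges

In this section $r$ is a positive integer, and we assume:

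> (R) Either $\|b\|_\infty\le r$, or $P$ confines each integer variable to an interval of length at most $r$.

The denominators of $b$ remain arbitrary. The formulation combines homogenized copies of the system of [5], as in disjunctive programming [2]. Its analysis uses temporally repeated flows [10], condensed time-expanded networks [9] and the shifting technique [12].

### 5.1 The formulation

We first make $P$ bounded. Let $\bar b=\lceil\|b\|_\infty\rceil$ and $R=n(\bar b+1)$. Take $x\in X$ and sort $x_0,\dots,x_n$. Suppose that two consecutive values differ by more than $\bar b+1$. Move all coordinates on the side not containing $x_0$ one unit towards 0. The new point is in $X$, and the reverse move is a direction in the recession cone $\mathrm{rec}(P)$. Repeating this shows that

$$\mathrm{conv}(X)=\mathrm{conv}(X\cap[-R,R]^n)+\mathrm{rec}(P).$$

So it suffices to treat the system with the bounds $|x_i|\le R$ added, and then to add $\mathrm{rec}(P)$ to its relaxation. We now have $2n\le m\le n(n+1)$.

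Next, multiply $x$, $l$ and $R$ by a common denominator $D$ of $b$. Then the $l_e$ are integers, $|l_e|\le R$, and $s_e\le3R$ on $P$. The variables in $I$ must be multiples of $D$. By total unimodularity, $\mathrm{conv}(X)$ is the convex hull of the integer points of $X$.

A *hole* $h$ consists of an index $i_h\in I$ and two consecutive multiples $\alpha_h<\beta_h$ of $D$, such that some point of $P$ has $\alpha_h<x_{i_h}<\beta_h$. By (R), the set $H$ of holes has at most $2n^2(r+1)$ elements. A point of $P$ belongs to $X$ if and only if $x_{i_h}\le\alpha_h$ or $x_{i_h}\ge\beta_h$ for all $h\in H$.

We introduce variables $y_h$, $h\in H$, to indicate the second alternative. We also use two symbols $\top$ and $\bot$, with $i_\top=i_\bot=0$, $\beta_\top=\alpha_\bot=0$, $y_\top=1$ and $y_\bot=0$.

For the rest of this section put

$$\rho=2m/\varepsilon,\qquad K=\rho^{1/\varepsilon},\qquad U=2m^3Kn(|H|+1)/\varepsilon^2,$$

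and let $\mathcal P$ consist of the first $U^2\lceil\log_2 6R\rceil+1$ primes. For each $\nu\in\{1,2,4,\dots\}$ with $\nu\le3R$ and each $p\in\mathcal P$, take variables $w_e^{\nu,p}(\theta)$, $\theta\in\mathbb Z$, of period $p$, subject to

$$\nu\sum_{\theta=1}^pw_e^{\nu,p}(\theta)\le s_e(x)+2(\nu-1),\qquad e\in E. \tag{16}$$

For each such $\nu$ and $p$, each $h\in H\cup\{\top\}$ and each $h'\in H\cup\{\bot\}$, take a separate *block* of variables $\lambda\ge0$ and $\mu_i(\theta)$, subject to

$$\mu_i(\theta+p)=\mu_i(\theta)-\lambda,\quad\mu_i(\theta)\le\mu_i(\theta-1),\qquad i\in V \tag{17}$$

$$0\le\mu_i(\theta+\lfloor l_e/\nu\rfloor)-\mu_j(\theta)\le w_e^{\nu,p}(\theta),\qquad e=(i,j)\in E \tag{18}$$

$$\mu_{i_h}(\lfloor\beta_h/\nu\rfloor)-\mu_{i_{h'}}(\lfloor\alpha_{h'}/\nu\rfloor+1)\ \ge\ \lambda\ \ge\ y_h-y_{h'}. \tag{19}$$

Because of the equations in (17), only $p$ values of $\theta$ are needed. Let $Q^{\rm lin}$ be the projection of (16)–(19) onto the $x$-space.

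**Observation 2** *$\mathrm{conv}(X)\subseteq Q^{\rm lin}\subseteq P$.*

For the first inclusion, let $x$ be an integer point of $X$ and let $y$ be its indicator vector. Take $\lambda=y_h(1-y_{h'})$ and $\mu_i(\theta)=\lambda\lfloor(\lfloor x_i/\nu\rfloor-\theta)/p\rfloor$. Let $w_e^{\nu,p}(\theta)$ be the value that the middle term of (18) would have with $\lambda=1$. The sum in (16) then equals $\lfloor x_i/\nu\rfloor-\lfloor x_j/\nu\rfloor-\lfloor l_e/\nu\rfloor$, and all constraints hold. The second inclusion follows from (16) and (18) with $\nu=1$.

### 5.2 Strength of the formulation

Let $\varphi$ be tight at $z$, with $\Gamma=\Gamma(\varphi)>0$. Replace by 0 all entries of $\varphi$ smaller than $\varepsilon\Gamma/(3Rm)$, leaving the number $\Gamma$ unchanged. We still have $\varphi^Ts\ge(1-\varepsilon)\Gamma$ on $X$.

Define a digraph $G$ on $V$. Each $e=(i,j)$ gives an uncapacitated *free* arc $j\to i$ of gain $l_e$. If $\varphi_e>0$, it also gives a *paid* arc $i\to j$ of gain $-l_e$ and capacity $\varphi_e$. The gain of an arc is at most the increase of $z$ along it, so no cycle has positive gain.

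Fix a *shift* $t\in\{0,\dots,1/\varepsilon-1\}$. A number $\gamma=\rho^tK^k$, with $k\in\mathbb Z$, is a *class* if $[\gamma,K\gamma)$ contains an entry of $\varphi$. There are at most $m$ classes. Let $u_e^\gamma=\min\{\varphi_e,mK\gamma\}$ if $\varphi_e\ge\gamma$, and $u_e^\gamma=0$ otherwise. Let $\nu_\gamma$ be the largest power of two not exceeding $\max\{1,\varepsilon\Gamma/(m^3K\gamma)\}$. With $\omega=\varepsilon^2\Gamma/(2m^3K)$, we have

$$\nu_\gamma\le3R,\qquad(\nu_\gamma-1)\,mK\gamma\le\varepsilon\Gamma/m^2,\qquad\nu_\gamma\gamma\ge\omega/\varepsilon. \tag{20}$$

We add one extra class, denoted 0, with $\nu_0=1$ and $u^0=0$.

The network $\mathcal N$ has the *terminals* $H\cup\{\top,\bot\}$ and the nodes $(\gamma,i,\theta)$, where $\gamma$ is a class, $i\in V$ and $\theta\in\mathbb Z$. Writing $\nu=\nu_\gamma$, its arcs are:

- $(\gamma,i,\theta)\to(\gamma,i,\theta-1)$, called waiting arcs;
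- $(\gamma,i,\theta)\to(\gamma,j,\theta+\lfloor g/\nu\rfloor)$, for each arc $i\to j$ of $G$ with gain $g$;
- $h\to(\gamma,i_h,\lfloor\beta_h/\nu\rfloor)$, for $h\ne\bot$;
- $(\gamma,i_h,\lfloor\alpha_h/\nu\rfloor+1)\to h$, for $h\ne\top$.

A copy of the paid arc of $e$ has capacity $\nu u_e^\gamma$, rounded up to a multiple of $\omega$. By (20), this is at most $(1+\varepsilon)\nu u_e^\gamma$. All other arcs are uncapacitated.

Within a class, $\nu\theta-z_i$ never increases along an arc. So every walk between terminals satisfies $|\theta|\le3R$, and we delete the other nodes.

**Lemma 9** *In $\mathcal N$ there is a flow from $\top$ to $\bot$ of value at least $(1-2\varepsilon)\Gamma$, and a prime $p\in\mathcal P$, with the following property: the distinct values of $\theta$ at the tails of the paid arcs that carry flow are distinct modulo $p$.*

*Proof:* Take any cut separating $\top$ from $\bot$, and let $S$ be the set of terminals on its source side. The linear program

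$$\min\{\varphi^Ts(x):\ x\in P;\ x_{i_h}\ge\beta_h,\ h\in S;\ x_{i_{h'}}\le\alpha_{h'},\ h'\notin S\}$$

has all its feasible points in $X$. So it is infeasible or has value at least $(1-\varepsilon)\Gamma$.

Its dual asks for a circulation of maximum gain in $G$, enlarged by a ground node. This node has uncapacitated arcs to $i_h$ of gain $\beta_h$ for $h\in S$, and from $i_{h'}$ of gain $-\alpha_{h'}$ for $h'\notin S$. The dual is feasible, so some circulation has gain at least $(1-\varepsilon)\Gamma$. Decompose it into simple cycles, and discard those that avoid the ground node. We obtain weights $\psi_\Pi\ge0$ on simple paths $\Pi$ of $G$, each from some $i_h$ with $h\in S$ to some $i_{h'}$ with $h'\notin S$. These weights respect the capacities, and

$$\sum_\Pi\psi_\Pi W_\Pi\ge(1-\varepsilon)\Gamma,\qquad\text{where } W_\Pi=\beta_h+\mathrm{gain}(\Pi)-\alpha_{h'}.$$

Assign $\Pi$ to the class $\gamma$ for which $[\gamma,K\gamma)$ contains its smallest capacity, or to class 0 if it has no paid arc. The paths of a class $\gamma\ne0$ have total weight at most $mK\gamma$. Hence they put a load of at most $u_e^\gamma$ on the paid arc of $e$.

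Within its class, $\Pi$ can be followed from $h$ to $h'$, with waiting before and after, for at least $(W_\Pi-(n+1)(\nu-1))/\nu$ different initial values of $\theta$. Send $\nu\psi_\Pi$ units along each of these routes. This flow respects the capacities of $\mathcal N$, and all of it crosses the cut. By (20) and $m\ge n+1$, its value is at least $(1-2\varepsilon)\Gamma$.

Thus every cut has at least this capacity. All finite capacities are multiples of $\omega$, so there is a feasible flow made of $\lceil(1-2\varepsilon)\Gamma/\omega\rceil\le2m^3K/\varepsilon^2$ simple paths from $\top$ to $\bot$, each carrying $\omega$. The terminals cut each path into at most $|H|+1$ segments. Shortcutting by waiting arcs, as in Lemma 3, leaves at most $n$ paid arcs in each segment.

Hence at most $U$ values of $\theta$ occur at the tails of paid arcs. The product of their positive differences has at most $U^2\log_26R$ prime divisors, so some $p\in\mathcal P$ does not divide it. □

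**Theorem 10** *Let $X$ be a nonempty set of the type $MIX^{2TU}$ with rational $b$, and assume (R). Then $X$ has an $\varepsilon$-relaxation that admits a linear extended formulation. Its size and construction time are at most $(n/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in $r$ and the input size.*

*Proof:* The $k$-th prime is $O(k\log k)$, so (16)–(19) has the stated size and construction time. Take any solution of it. Since $Q^{\rm lin}\subseteq P$, in Lemma 1 we need only consider tight vectors with positive gap. So let $\varphi$, $\Gamma$ and $t$ be as above, and take the flow and the prime of Lemma 9.

Consider a segment from $h$ to $h'$ in class $\gamma$, together with the block $(\nu_\gamma,p,h,h')$. By (19), $\mu$ decreases along the segment by at least $y_h-y_{h'}$. By (17)–(18), it does not decrease on waiting arcs or free arcs. Since $\lfloor-l_e/\nu\rfloor\le-\lfloor l_e/\nu\rfloor$, it decreases by at most $w_e^{\nu,p}(\theta-\lfloor l_e/\nu\rfloor)$ on a paid arc of $e$ with tail $(\gamma,i,\theta)$.

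Along a whole path, these values of $w$ therefore add up to at least $y_\top-y_\bot=1$. We now add over the flow. For fixed $\gamma$ and $e$, the copies of the paid arc that carry flow correspond to different residues modulo $p$. Using (16) and (20),

$$(1-2\varepsilon)\Gamma\le(1+\varepsilon)\sum_{\gamma,e}u_e^\gamma\,\nu_\gamma\sum_{\theta=1}^pw_e^{\nu_\gamma,p}(\theta)\le(1+\varepsilon)\Big(\sum_es_e(x)\sum_\gamma u_e^\gamma+2\varepsilon\Gamma\Big). \tag{21}$$

Suppose that $\varphi_e\in[\gamma,K\gamma)$. The class $\gamma$ contributes $\varphi_e$ to the last inner sum, and higher classes contribute nothing. The class $\gamma/K$ contributes at most $\min\{\varphi_e,m\gamma\}$. All lower classes together contribute at most $2m\gamma/K\le\varepsilon\varphi_e$.

For all but one of the $1/\varepsilon$ shifts we have $\varphi_e\ge\rho\gamma$, and then $m\gamma\le\varepsilon\varphi_e$. So the mean of the inner sum over the shifts is at most $(1+3\varepsilon)\varphi_e$. Averaging (21) gives $\varphi^Ts(x)\ge(1-8\varepsilon)\Gamma$.

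Restoring the small entries of $\varphi$ cannot decrease the left-hand side. By Lemma 1 and Observation 2, $Q^{\rm lin}$ is an $8\varepsilon$-relaxation. It remains to replace $\varepsilon$ by $\varepsilon/8$. □

## 6 Examples

### 6.1 Bipartite covers and the intersection set

Two of the families in [5, Section 7] have no short complete list in general. The first is the set $BIP(I)$, defined on a bipartite graph by

$$x_u+x_v\ge b_{uv}\ \text{ for each edge } uv,\qquad x\ge0,\qquad x_u\text{ integer},\ u\in I.$$

The second is the intersection set $INT$, defined by

$$\sigma_i+r_j+y_j\ge b_{ij}\ \text{ for all } i,j,\qquad\sigma,r,y\ge0,\qquad y\text{ integer}.$$

The first is of the type $MIX^{2TU}$. The second takes this form when $r_j+y_j$ is used as a variable in place of $r_j$. Property (1) is preserved by invertible linear maps, and $z_P\ge0$ for nonnegative costs. We obtain the following.

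**Corollary 11** *For rational $b$, the sets $BIP(I)$ and $INT$ have $\varepsilon$-relaxations with semidefinite formulations of size polynomial in the dimension and $1/\varepsilon$. If $\varepsilon$ is fixed and $\|b\|_\infty$ is polynomially bounded, they have $\varepsilon$-relaxations with compact linear formulations. In both cases $z_Q\ge(1-\varepsilon)z_X$ for every nonnegative cost vector.*

The right-hand sides used in [5, Theorem 9] to force exponentially many fractional parts all lie in $(0,1)$. So the linear statement applies to the corresponding sets $INT$.

### 6.2 Unequal capacities

Once $P$ is bounded, Section 5 uses only the fact that $X$ arises from $P$ by forbidding $|H|$ open intervals for single coordinates. The intervals need not have equal lengths: it is enough to scale their endpoints to integers.

**Observation 3** *Let $P$ be a rational polytope defined by bounds and difference constraints. Let $X\ne\emptyset$ be obtained by restricting each $x_i$, $i\in I$, to $\{0,C_i,2C_i,\dots,rC_i\}$, where the $C_i$ are arbitrary positive rationals and $0\le x_i\le rC_i$ on $P$. Then the conclusion of Theorem 10 holds for $X$.*

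In particular, the capacities need not be divisible.

## 7 Concluding remarks

Theorem 8 removes the hypothesis of a short list from the compactness result of [5]. The price is an $\varepsilon$ fraction of the gap and a semidefinite constraint. Our results do not decide the question of exact compact formulations raised in [5]. We have also made no attempt to reduce the exponents, which are large.

Semidefiniteness enters at only one place: the passage from (13) to error $\eta$ in Lemma 5. A polynomial-size linear substitute for that step would give linear $\varepsilon$-relaxations of size $(n/\varepsilon)^{O(1)}$ for all sets $MIX^{2TU}$. A more modest question is whether, under (R), the exponent in Theorem 10 can be made independent of $\varepsilon$.

## References

[1] M. Ajtai, J. Komlós and E. Szemerédi, *Deterministic simulation in LOGSPACE*, Proceedings of STOC 1987, 132–140.

[2] E. Balas, *Disjunctive programming: properties of the convex hull of feasible points*, Discrete Applied Mathematics, **89** (1998), 3–44.

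[3] A. Bazzi, S. Fiorini, S. Huang and O. Svensson, *Small extended formulation for knapsack cover inequalities from monotone circuits*, arXiv:1609.03737.

[4] A. Cevallos, S. Weltge and R. Zenklusen, *Lifting linear extension complexity bounds to the mixed-integer setting*, arXiv:1712.02176.

[5] M. Conforti, M. Di Summa, F. Eisenbrand and L. A. Wolsey, *Network formulations of mixed-integer programs*, Mathematics of Operations Research, **34** (2009), 194–209. Statement numbers refer to the version of June 3, 2008.

[6] M. Conforti, L. A. Wolsey and G. Zambelli, *Projecting an extended formulation for mixed-integer covers on bipartite graphs*, Mathematics of Operations Research, **35** (2010), 603–623.

[7] G. Cormode and S. Muthukrishnan, *An improved data stream summary: the count-min sketch and its applications*, Journal of Algorithms, **55** (2005), 58–75.

[8] M. Di Summa and L. A. Wolsey, *Mixing sets linked by bidirected paths*, CORE Discussion Paper 2010/63.

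[9] L. Fleischer and M. Skutella, *Quickest flows over time*, SIAM Journal on Computing, **36** (2007), 1600–1630.

[10] L. R. Ford and D. R. Fulkerson, *Constructing maximal dynamic flows from static flows*, Operations Research, **6** (1958), 419–433.

[11] A. Frank and É. Tardos, *An application of simultaneous Diophantine approximation in combinatorial optimization*, Combinatorica, **7** (1987), 49–65.

[12] D. S. Hochbaum and W. Maass, *Approximation schemes for covering and packing problems in image processing and VLSI*, Journal of the ACM, **32** (1985), 130–136.

[13] S. Hoory, N. Linial and A. Wigderson, *Expander graphs and their applications*, Bulletin of the American Mathematical Society, **43** (2006), 439–561.

[14] M. Karchmer and A. Wigderson, *Monotone circuits for connectivity require super-logarithmic depth*, SIAM Journal on Discrete Mathematics, **3** (1990), 255–265.

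[15] J. B. Lasserre, *An explicit exact SDP relaxation for nonlinear 0-1 programs*, Proceedings of IPCO 2001, 293–303.

[16] I. Wegener, *The Complexity of Boolean Functions*, Wiley–Teubner, 1987.

[17] G. Zambelli, *Mixed-integer dual network problems are solvable in strongly polynomial time*, arXiv:2611.14045, 2026.
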